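# Regression Graphs of Nearly Optimal Size for Monotonic Additive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized additive model, $E[y|x]=u(\sum_{i=1}^n v_i(x_i))$. Suppose that $u$ is monotonic and $L$-Lipschitz, and that the $v_i$ have total variation $V$. Kalai (2004) proved that top-down learning finds a regression graph with squared error $\epsilon$ and $O(L^3V^3/\epsilon^4)$ nodes. We give a polynomial-time learner whose graph has
$$\tilde O\big(\min\{L^2V^2/\epsilon,\ LV\sqrt{n/\epsilon}\}\big)$$
nodes, and we show that this is optimal among all regression graphs, up to logarithmic factors. In every fixed dimension $n\ge2$, our upper and lower bounds agree up to a constant factor. We also determine the worst case of the top-down algorithm itself. It is $\Theta(L^3V^3/\epsilon^2)$ for graphs and $2^{\Theta(L^2V^2/\epsilon)}$ for trees.

## 1 Introduction

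Many risk estimates are produced in two steps. A clinician adds up points for age, blood pressure and other measurements, and then looks up the total in an increasing table of probabilities. The same estimate could be delivered by a flowchart of questions such as "is the patient over 60?" We ask how large the flowchart must be, and whether one of that size can be learned from data.

The two-step rule is a *mono-additive* function. Examples come from a distribution $\mathcal D$ on $\mathbb R^n\times[0,1]$ with
$$f(x)=E[y|x]=u\Big(\sum_i v_i(x_i)\Big),$$
where $u$ is monotonic and $L$-Lipschitz and the total variations of the $v_i$ sum to $V$. Let $\mathcal M_n(K)$ be the set of such distributions with $LV\le K$.

The flowchart is a *regression graph*: a directed acyclic graph with single-attribute threshold tests at internal nodes and real predictions at leaves. The error of a predictor $h$ is $\epsilon(h)=E[(h(x)-f(x))^2]$. The main theorem of Kalai [8] states that top-down learning, given exact leaf weights and means, reaches error $\epsilon$ with a graph of size $K^3/(10\epsilon^4)$ or a tree of size $2(1.04)^{K^2/\epsilon^3}$.

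Throughout, $0<\epsilon\le1$ and
$$k=\frac{K^2}{\epsilon},\qquad d=\min(n,k),\qquad \Lambda=\ln\Big(2+\min\Big(\frac kd,\frac1\epsilon\Big)\Big).$$
We assume $k\ge4$, since otherwise one leaf suffices.

**Theorem 1.**

1. *There is an algorithm that takes $K,\epsilon,\delta$ and random examples from any $\mathcal D\in\mathcal M_n(K)$, and runs in time polynomial in $n,K,1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, it outputs a regression graph $R$ with $\epsilon(R)\le\epsilon$ and*
$$\mathrm{size}(R)=O\Big(\sqrt{dk}\,\Lambda\cdot\sqrt{\min(d,\Lambda)}\,\log^2(2d)\Big).\tag{1}$$
*In particular, $\mathrm{size}(R)=O(k\log^2k)$ for every $n$.*
2. *Let $n\ge2$, $\epsilon\le2^{-14}$ and $k\ge2^{15}$. For some $\mathcal D\in\mathcal M_n(K)$, every regression graph with error at most $\epsilon$ has size $\Omega(\sqrt{dk}\,\Lambda)$.*

For fixed $n\ge2$, $K\ge1$ and small $\epsilon$, the optimal size is therefore $\Theta(K\epsilon^{-1/2}\log(1/\epsilon))$. The algorithm needs no exact values, and its sample size is logarithmic in $n$ (Section 5.3).

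The algorithm is not the top-down one. The next theorem shows that top-down learning is better than was known, but that it cannot attain Theorem 1.

**Theorem 2.** *Run the top-down algorithms of [8] with exact values on $\mathcal D\in\mathcal M_n(K)$.*

1. *The graph learner reaches error $\epsilon$ with size at most $3+K^3/(4\epsilon^2)$. For $K\ge1$ and $\epsilon\le2^{-14}$, there are $n$ and $\mathcal D$ on which it needs size $\Omega(K^3/\epsilon^2)$, however ties are broken.*
2. *The tree learner reaches error $\epsilon$ with size at most $2\exp(k/4)$. Under the assumptions of Theorem 1(2), there is a $\mathcal D$ on which every tree with error at most $\epsilon$ has size $2^{\Omega(d)}$.*

| | Kalai [8] | Upper bound here | Lower bound here |
|---|---|---|---|
| Graphs, unrestricted $n$ | $O(K^3/\epsilon^4)$ | $\tilde O(K^2/\epsilon)$ | $\Omega(K^2/\epsilon)$ |
| Graphs, fixed $n\ge2$ | $O(K^3/\epsilon^4)$ | $O(K\epsilon^{-1/2}\log\frac1\epsilon)$ | $\Omega(K\epsilon^{-1/2}\log\frac1\epsilon)$ |
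| Top-down graphs | $O(K^3/\epsilon^4)$ | $O(K^3/\epsilon^2)$ | $\Omega(K^3/\epsilon^2)$ |
| Trees | $2^{O(K^2/\epsilon^3)}$ | $2^{O(K^2/\epsilon)}$ | $2^{\Omega(K^2/\epsilon)}$ |

**Fig. 1.** Worst-case sizes for $K\ge1$ and small $\epsilon$.

### 1.1 Low-order digits first

Top-down learning forms a rough prediction and then refines it. The last refinements require the most tests. By that time the graph already distinguishes many predictions, and it repeats the tests for each of them.

We reverse the order. Our graph computes the digits of $\sum_i v_i(x_i)$ starting with the least significant. That digit requires the most tests, but nothing has to be remembered yet. Each later digit multiplies the number of states by at most four, and it can be read from a coarser version of the sum, which has fewer thresholds. Arithmetic modulo small primes lets the graph find a digit without holding the whole sum.

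## 2 Related work

Kearns and Mansour [10] analyzed top-down tree learning as boosting. Mansour and McAllester [13] showed that merging leaves gives an exponential saving, and Kalai [8] carried this over to regression. Level-set boosting [4] is a recent relative. We know of no published improvement to the graph size in [8], and of no matching lower bound.

For trees, Klusowski and Tian [12] proved that depth-$D$ CART has excess training error at most $V^2/(D+3)$ relative to an additive model. Tan, Agarwal and Yu [17] proved lower bounds for trees on additive models. Theorem 2(2) is a modest extension of this work. The upper bounds in Theorem 2 combine Kalai's covariance inequality, the buckets of [13], and the use of Jensen's inequality in [12].

The Isotron [9, 7] and algorithms based on omniprediction [5, 6, 14] learn monotonic links efficiently, but do not output regression graphs. Our first stage (Lemma 7) combines the inverse-link inequality of [9, 7] with multiplicative weights over calibration and feature tests, as in [14]. We claim no novelty for its sample complexity.

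The graph construction borrows three ideas. Replacing a mixture by a few random terms is Maurey's method (see [2]). Sinha and Thathachar [16] used Chinese remaindering to compute threshold functions with nearly linear branching programs; we use a fractional form familiar from residue arithmetic [18]. Recovering digits from rough phases follows Kitaev's phase estimation [11]. The first two ideas alone, applied to each of $\epsilon^{-1/2}$ output levels, would give size $\tilde O(K^2/\epsilon^{3/2})$. Reaching the optimum depends on using a different approximation of the sum for each digit.

## 3 Definitions

A regression graph has one root. Each internal node tests $x_i\le\theta$ or $x_i<\theta$ and has two outgoing edges. As in [8], a path may test an attribute repeatedly. The prediction $R(x)$ is the label of the leaf reached by $x$, and $\mathrm{size}(R)$ is the number of nodes. A graph with $I$ internal nodes has at most $I+1$ leaves.

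For a set $A$ of inputs, write $w_A=P[x\in A]$ and $q_A=E[f\mid A]$. The symbols $E_A$, $\mathrm{var}_A$ and $\mathrm{cov}_A$ denote conditioning on $A$. Labelling each leaf $\ell$ with $q_\ell$ minimizes the error. We write $\|a\|_P$ for the distance from $a$ to the nearest multiple of $P$. Running times count real arithmetic operations and comparisons.

A *stump* is the indicator that one attribute lies in a half-line. The constants 0 and 1 count as stumps. A *link* is a nondecreasing 1-Lipschitz function from $\mathbb R$ to $[0,1]$. A *$K$-index* is a sum $z=\sum_{j=1}^{2n}g_j$, where each $g_j$ is a monotonic function of one attribute with values in $[0,K_j]$, and $\sum_j K_j\le K$.

Every target in $\mathcal M_n(K)$ can be written as $f=u(z^*)$ for a link $u$ and a $K$-index $z^*$. To see this, multiply the $v_i$ by $\pm L$, take their Jordan decompositions, absorb the scale and the constants into $u$, and clip $u$ to $[0,1]$. We use this form from now on.

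Since $g_j=\int_0^{K_j}I(g_j>t)\,dt$, every $K$-index satisfies
$$z(x)=K\,E_b[b(x)]\tag{2}$$
for some distribution over stumps $b$. Conversely, $K$ times a finite convex combination of stumps is a $K$-index.

## 4 Top-down regression graph learning

The top-down learner starts with one leaf and always labels leaves by their means. A *move* merges one or more leaves that are consecutive in order of value, and splits the result with one test. Each step makes a move that reduces the error most, and increases the size by at most two. The tree learner does not merge. We follow each learner until its error is at most $\epsilon$.

Merging leaves into a set $A$ raises the error by $w_A\mathrm{var}_A(R)$. Splitting $A$ into $A_0,A_1$ with a stump $b$ lowers it by the *gain*
$$w_{A_0}(q_{A_0}-q_A)^2+w_{A_1}(q_{A_1}-q_A)^2=w_A\frac{\mathrm{cov}_A(f,b)^2}{\mathrm{var}_A(b)}.\tag{3}$$
This is Lemma 1 of [8]. The next lemma is also from that paper.

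**Lemma 1.** *Every set $A$ of positive weight has a split with gain at least $4w_A\mathrm{var}_A(f)^2/K^2$.*

*Proof.* For a link, $(u(z)-u(z'))(z-z')\ge(u(z)-u(z'))^2$. Averaging over two independent points of $A$ gives $\mathrm{cov}_A(f,z^*)\ge\mathrm{var}_A(f)$. By (2), some stump has $\mathrm{cov}_A(f,b)\ge\mathrm{var}_A(f)/K$. Apply (3) with $\mathrm{var}_A(b)\le1/4$. □

### 4.1 Faster progress

**Lemma 2.** *The upper bounds in Theorem 2 hold.*

*Proof.* Let $\mathcal E$ and $\mathcal E'$ be the errors before and after a step. We may assume both are positive. The range of $f$ has length at most $\min(1,K)$, so $\mathcal E\le\min(1,K)^2/4\le K/4$.

For graphs, divide $[0,1]$ into $B=\lceil K/(2\mathcal E)\rceil\le3K/(4\mathcal E)$ equal intervals and group the leaves by the interval containing their value. Merging a group $A$ costs at most $w_A/(4B^2)$. Coarsening a partition cannot lower its error, so $\sum_Aw_A\mathrm{var}_A(f)\ge\mathcal E$. By Lemma 1 and Jensen's inequality, the net reductions available from the groups sum to at least
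$$\sum_Aw_A\Big(\frac{4\,\mathrm{var}_A(f)^2}{K^2}-\frac1{4B^2}\Big)\ge\frac{4\mathcal E^2}{K^2}-\frac{\mathcal E^2}{K^2}.$$
Some move therefore reduces the error by at least $3\mathcal E^2/(K^2B)\ge4\mathcal E^3/K^3$. Using $(1-t)^{-2}\ge1+2t$, we get
$$1/\mathcal E'^2\ge1/\mathcal E^2+8/K^3.$$
Thus $\lceil K^3/(8\epsilon^2)\rceil$ steps suffice, and the size is at most $3+K^3/(4\epsilon^2)$.

For a tree with $N$ leaves, the same averaging over leaves gives a split with gain at least $4\mathcal E^2/(NK^2)$. Hence $1/\mathcal E'\ge1/\mathcal E+4/(NK^2)$. Initially $1/\mathcal E\ge4/K^2$, so with $N$ leaves $1/\mathcal E\ge4(1+\ln N)/K^2$. Take $N=\lfloor\exp(k/4)\rfloor$. □

### 4.2 A matching example

In the following example, the target is linear in many weakly informative attributes. The learner never tests any of them, because another attribute always offers a better move.

**Lemma 3.** *For $K\ge1$ and $\epsilon\le2^{-14}$, there are $n$ and $\mathcal D\in\mathcal M_n(K)$ on which the graph learner takes $\Omega(K^3/\epsilon^2)$ steps to reach error $\epsilon$.*

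*Proof.* Rounding $K$ down, assume it is an integer. Let $a$ be the power of two in $[2\sqrt\epsilon,4\sqrt\epsilon)$, so that $a\le1/64$. Put
$$\tau=\frac{12a^2}{K},\qquad N=\Big\lfloor\frac{K^3}{2^{21}a^4}\Big\rfloor\ge8.$$
Draw an *atom* $(i,s)$ uniformly from $\{1,\dots,N\}\times\{-1,1\}$, and set
$$y=f=\frac7{16}+\frac i{8N}+sa,\qquad p=\frac12+\frac{f-1/2}{K}.$$
Both $f$ and $p$ lie in $[3/8,5/8]$. There are three kinds of binary attributes:

- the indicator of each atom;
- the indicator $I(i\in U)$ for each $U\subseteq\{1,\dots,N\}$;
- $M=16NK/a$ *coins*, which given the atom form a uniformly random vector with exactly $Mp$ ones ($Mp$ is an integer).

Up to a constant, $f$ is $K/M$ times the sum of the coins. So $\mathcal D\in\mathcal M_n(K)$.

Call $i$ *intact* if the indicators of $(i,1)$ and $(i,-1)$ have not been tested anywhere in the graph. We claim that no coin is tested while some $i$ is intact. Suppose none has been tested so far, so that every leaf is a union of atoms.

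The two atoms of an intact $i$ share a leaf, and one of them has a value at least $a$ from the leaf's mean. By (3), splitting it off, with no merge, gains at least $a^2/(2N)$.

Now consider a move that merges leaves into $A$ and tests a coin. Let
$$g(i)=E_A[f\mid i],\qquad D=E_A|g(i)-q_A|.$$
Then $\mathrm{var}_A(f)\le\mathrm{var}_A(g)+a^2\le D/4+a^2$. On $A$, the coin has variance at least $1/9$, and its covariance with $f$ is $\mathrm{var}_A(f)/K$. Its gain is therefore at most
$$w_A\big(3\,\mathrm{var}_A(f)/K\big)^2\le w_A(3D/4+\tau/4)^2.$$

If $D>\tau$, this is less than $w_AD^2$. But $I(g(i)>q_A)$ is an attribute whose covariance with $f$ on $A$ is $D/2$. After the same merge it gains at least $w_AD^2$, so the coin is not chosen.

If $D\le\tau$, at least half the weight of $A$ has $|g(i)-q_A|\le2\tau$. Since $g(i)-7/16-i/(8N)\in\{-a,0,a\}$, at most $3(32\tau N+1)$ values of $i$ satisfy this inequality. Hence $w_A\le192\tau+6/N$, and the coin gains at most
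$$w_A\tau^2\le192\tau^3+\frac{6\tau^2}N<\frac{a^2}{4N}+\frac{a^2}{4N}.$$
Splitting off an atom is better. This proves the claim.

After at most $N/2$ steps, at least $N/2$ indices are still intact. Each contributes at least $a^2/N$ to the error, so the error is at least $a^2/2>\epsilon$. □

This example has exponentially many attributes. Deleting the indicator attributes that a run does not test in its first $N/2$ steps leaves polynomially many, and those steps remain valid top-down steps.

## 5 Mono-additive learning with small graphs

Lemmas 4 and 5 measure an index approximately, modulo a chosen period. Lemma 6 combines such measurements into a graph for a known function, and Lemma 7 learns a suitable function from examples.

### 5.1 Measuring an index modulo a period

**Lemma 4.** *Let $z$ be a $K$-index, $t>0$ and $\lambda\ge1$. There is a random linear combination $\tilde z$ of $s$ stumps such that $P[|\tilde z(x)-z(x)|>t]\le2\exp(-\lambda)$ for every $x$, and*
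$$E[s]\le\min\Big\{\frac{2K\sqrt{n\min(n,\lambda)}}t,\ \frac{3\lambda K^2}{t^2}\Big\}.$$

*Proof.* If $t\ge K$, take $\tilde z=0$. Otherwise, for a step size $\Delta$ and independent uniform $U_j\in[0,1)$, let
$$\tilde z=\sum_{j=1}^{2n}\Delta\lfloor g_j/\Delta+U_j\rfloor.$$
The $j$th term is $\Delta$ times a sum of $\lfloor K_j/\Delta+U_j\rfloor$ stumps, so $E[s]\le K/\Delta$.

At a fixed $x$, the rounding errors are independent with mean zero. The $j$th lies in an interval of length $\Delta$ and has variance at most $\Delta K_j$. Each of the following choices gives the probability bound.

- With $\Delta=t/(2n)$, the total error never exceeds $t$.
- With $\Delta=t/\sqrt{n\lambda}$, use Hoeffding's bound $2\exp(-t^2/(n\Delta^2))$.
- With $\Delta=t^2/(3\lambda K)$, use Bernstein's bound $2\exp(-t^2/(2\Delta K+2\Delta t/3))$ and $t<K$.

Take the largest of the three. □

**Lemma 5.** *Let $g$ be a real linear combination of $s$ stumps involving at most $m\ge1$ attributes. There is a graph with $O(s\log^2(2m))$ internal nodes whose output $\phi(x)$ satisfies $\|\phi(x)-g(x)\|_1\le1/64$ for every $x$.*

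*Proof.* Put $\ell=\ln(64m)$, $Q=\lceil64\ell\rceil$ and $r=\lceil\ell/\ln Q\rceil\le\ell$. Finsler's inequality states that, for an integer $Q>1$, the interval $(Q,2Q]$ contains more than $Q/(3\ln 2Q)$ primes [15]. This is at least $\ell/\ln Q$, so we can choose distinct primes $p_1,\dots,p_r$ in that interval. Their product $P$ is at least $Q^r\ge64m$.

Write $g$ as a sum of $m$ single-attribute step functions, the $i$th made of $s_i$ stumps. Round the $i$th to the nearest multiple $A_i(x_i)/P$ of $1/P$. This changes $g$ by at most $m/(2P)\le1/128$. The integers $P/p_j$ have greatest common divisor 1, so $1/P=\sum_jb_j/p_j$ for some integers $b_j$. The rounded function equals
$$\sum_{j=1}^r\sum_{i=1}^m\frac{b_jA_i(x_i)}{p_j}.$$

The graph accumulates this sum modulo 1 in $r$ passes, starting from 0. In pass $j$, its state is one of the $p_j$ multiples of $1/p_j$ modulo 1. For each $i$ in turn, a tree with at most $s_i$ tests determines $A_i(x_i)$, and the corresponding term is added to the state. One copy of the tree is used per state.

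Before pass $j+1$, the state is rounded to the nearest multiple of $1/p_{j+1}$. This only redirects edges, and these roundings total at most $r/(2Q)\le1/128$. The output is the final state. There are at most $s\sum_jp_j\le2Qrs$ internal nodes. □

### 5.2 Assembling the digits

**Lemma 6.** *Let $h=u(z)$ for a link $u$ and a $K$-index $z$. There is a random graph $R$ with $E[(R(x)-h(x))^2]\le\epsilon$ for every $x$, which satisfies (1) with probability at least $3/4$. Given $z$ as a finite combination of stumps and a way to evaluate $u$, it can be built in polynomial time.*

*Proof.* Put $\eta=\sqrt{\epsilon/6}$, and let $J$ be the least positive integer with $4^J\ge2K/\eta$. We estimate
$$Z=z(x)/\eta+4^{J-1}\in\big[\tfrac14\,4^J,\ \tfrac34\,4^J\big].$$

*Measurements.* For $j=1,\dots,J$, apply Lemma 4 with $t=\eta4^j/64$ and $\lambda=5j$, obtaining $\tilde z_j$ with $s_j$ stumps. Apply Lemma 5 to $\tilde z_j/(\eta4^j)$, multiply the output by $4^j$, and add $4^{J-1}$. Call the resulting graph $G_j$ and its output $\phi_j$. For a fixed $x$, say that level $j$ is *good* if
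$$\|\phi_j-Z\|_{4^j}\le4^j/32.$$
It is bad with probability at most $2\exp(-5j)\le32^{-j}$.

*Digits.* Start with $a_0=c_0=0$. At level $j$, write $P=4^{j-1}$ and $\mu=(c_{j-1}+\frac12)P/4$. Choose $c_j\in\{0,1,2,3\}$ to minimize $\|\mu+c_jP-\phi_j\|_{4P}$, taking the smallest in case of a tie. Set $a_j=a_{j-1}+c_jP$. The minimum is at most $P/2$. Also $|\mu-a_{j-1}|\le P/8$, because $c_{j-1}$ is the leading digit of $a_{j-1}$. The prediction is $F(a_J)$, where
$$F(a)=\eta\big\lfloor u\big(\eta(a-4^{J-1})\big)/\eta\big\rfloor.$$

*Error.* Let $e_j$ be a representative of $a_j-Z$ modulo $4^j$ with least absolute value. If level $j$ is good, then whatever happened earlier,
$$|e_j|\le P/8+P/2+P/8=\tfrac34\,4^{j-1}.$$
If levels $j-1$ and $j$ are both good, then $|e_j-e_{j-1}|\le15P/16$. Since $e_j\equiv e_{j-1}\pmod P$, the two are equal.

Let $j^*$ be the last bad level, or 0 if there is none. If $j^*<J$, then
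$$|e_J|=|e_{j^*+1}|\le\tfrac34\,4^{j^*}<4^J/4.$$
Because $a_J\in[0,4^J)$ and $Z$ lies in the middle half of that interval, $a_J-Z=e_J$. If $j^*=J$, then trivially $|a_J-Z|\le4^J$. In both cases $|a_J-Z|\le4^{j^*}$, so
$$E[(a_J-Z)^2]\le1+\sum_{j\ge1}16^j32^{-j}=2.$$
Finally, $|F(a_J)-h(x)|\le\eta(1+|a_J-Z|)$. The expected squared error is thus at most $6\eta^2=\epsilon$.

*States.* The graph need not remember all of $a_j$. Let
$$B=\{b\in\{1,\dots,4^J-1\}:F(b)>F(b-1)\}.$$
Since $u$ is a link, $|B|\le1/\eta$. The state after level $j$ consists of $c_j$ and the bits $I\big(a_j\ge(b\bmod4^j)\big)$ for $b\in B$. The final state determines $F(a_J)$.

The old state and $\phi_j$ determine the new state. Indeed, they determine $c_j$. The bit for $b$ is then found by comparing $c_j$ with the $j$th lowest base-4 digit of $b$, keeping the old bit if they are equal. All components of the state are nondecreasing functions of $a_j$, so the number of states is
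$$N_j\le\min(4^j,\ 1/\eta+4).$$
The graph $R$ uses one copy of $G_j$ for each state after level $j-1$, with its exits directed to the appropriate new states.

*Size.* Let $C=\sum_jN_{j-1}s_j$. By Lemma 4, $E[N_{j-1}s_j]$ is at most a constant times each of
$$\text{(a) }\sqrt{nk\min(n,j)},\qquad\text{(b) }\sqrt{nk\min(n,j)}\;\frac{4^{-j}}{\sqrt\epsilon},\qquad\text{(c) }kj4^{-j}.$$
By (c), $E[C]=O(k)$. We claim that also
$$E[C]=O\big(\sqrt{dk}\,\Lambda\sqrt{\min(d,\Lambda)}\big).$$
Only the case $n<k$ remains. Let $j_0=\lceil\Lambda/\ln16\rceil$, so that $4^{j_0}\ge\sqrt{\min(k/n,1/\epsilon)}$. Bound (a) handles the terms with $j\le j_0$. If $1/\epsilon\le k/n$, the remaining terms sum to $O(\sqrt{nk\min(n,j_0)})$ by (b). Otherwise they sum to $O(\sqrt{nk}\,j_0)$ by (c). This proves the claim.

With probability at least $3/4$, $C\le4E[C]$. In that event every $s_j$ is $O(k)$, so each $\tilde z_j$ involves $O(d)$ attributes. Lemma 5 then gives $O(C\log^2(2d))$ internal nodes, which proves (1). Every step is explicit, and $4^J=O(\sqrt k)$, so the construction takes polynomial time. □

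### 5.3 Learning from samples

**Lemma 7.** *Given $O\big((1+K)^2\epsilon^{-2}\log(2n(1+K)/\epsilon)\big)$ examples from $\mathcal D\in\mathcal M_n(K)$, a polynomial-time algorithm outputs $h=\hat u(\hat z)$ with $E[\epsilon(h)]\le\epsilon$. Here $\hat u$ is a piecewise linear link, and $\hat z$ is a $K$-index given as a finite combination of stumps.*

The proof is in Appendix A.

*Proof (of Theorem 1, part 1).* Apply Lemma 7 and then Lemma 6, each with accuracy $\epsilon/32$. The resulting graph has $E[\epsilon(R)]\le2(\epsilon/32+\epsilon/32)=\epsilon/8$. With probability at least $1/2$, it both has error at most $\epsilon/2$ and satisfies (1).

Repeat this independently $\lceil\log_2(2/\delta)\rceil$ times and discard the graphs that violate (1). Return the remaining graph with least squared loss on $O(\epsilon^{-2}\log(2/\delta))$ fresh examples. With probability at least $1-\delta/2$, some repetition succeeds. By Hoeffding's inequality, with probability at least $1-\delta/2$, all losses are estimated within $\epsilon/4$. Expected squared loss differs from $\epsilon(R)$ by a quantity independent of $R$, so the chosen graph has error at most $\epsilon$. □

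## 6 Lower bounds for all graphs

Counting the thresholds that a graph must contain does not give the factor $\Lambda$. Instead, we follow an input along its path and track the box of inputs that the rest of the path would not distinguish from it. This box must be small at the root, and it is large at the leaf. We show that each edge accounts for little of the growth.

Let $m\le n$ be a positive even integer, $H$ a positive integer and $r\ge32$, with
$$r\le\frac1{4\sqrt\epsilon},\qquad Hr\le\frac14\sqrt{k/m}.\tag{4}$$
Let $x_1,\dots,x_m$ be independent and uniform on $[0,Hr)$, and let the other attributes be zero. With $\gamma=2\sqrt{\epsilon/m}$, define
$$S(x)=\sum_{i=1}^m\big((x_i\bmod r)-r/2\big),\qquad y=f(x)=\text{the clipping of }\tfrac12+\gamma S(x)\text{ to }[0,1].$$
Here $L=1$ and $V\le2\gamma mHr\le K$. A *cell* is a product of $m$ intervals of the form $[jr,(j+1)r)$.

Ball's theorem [1] states that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, a sum of independent uniform variables on intervals of lengths $l_i$ has density at most $\sqrt2/(\sum l_i^2)^{1/2}$. We use the following consequence.

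> (∗) Suppose a box lies in one cell and $m/2$ of its sides have length at least $b$. For uniform $x$ in the box, even conditioned on the other coordinates, $S(x)$ lies in any given interval of length $2\sqrt m$ with probability at most $4/b$.

**Lemma 8.** *For this distribution, a graph with error at most $\epsilon$ has at least $mHr\ln(r/16)/24$ internal nodes. If $H=1$ and $r=32$, a tree with error at most $\epsilon$ has at least $2^{m/2-2}$ leaves.*

*Proof.* Call $x$ *accurate* if $|R(x)-\frac12-\gamma S(x)|\le2\sqrt\epsilon$. Given $R(x)$, this confines $S(x)$ to an interval of length $2\sqrt m$. By Markov's inequality, $|R-f|\le2\sqrt\epsilon$ with probability at least $3/4$. By Chebyshev's inequality, clipping occurs with probability at most $4\gamma^2mr^2/12\le1/12$. So $x$ is accurate with probability at least $1/2$.

For a node $\nu$, let $B_\nu(x)$ be the set of inputs in the cell of $x$ that follow the same edges as $x$ when started at $\nu$. These sets are boxes, and for each $\nu$ they partition $[0,Hr)^m$. We ignore boxes of measure zero. Let $\Phi(B)$ be the sum of the natural logarithms of the $m/2$ shortest side lengths of $B$. Along the path of $x$, the boxes grow, so $\Phi$ never decreases. At the leaf it equals $(m/2)\ln r$.

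Call a box *wide* if at least $m/2$ of its sides have length at least 16. The prediction is constant on each root box. By (∗), the probability that $x$ is accurate and its root box is wide is at most $1/4$. Hence, with probability at least $1/4$, $x$ is accurate and its root box is not wide. Such a box has $\Phi\le(m/2)\ln16$, and therefore
$$E\big[I(x\text{ accurate})\cdot(\text{increase of }\Phi\text{ along the path of }x)\big]\ge\frac m8\ln\frac r{16}.\tag{5}$$

Now fix an edge from $\nu$ to $\nu'$, where $\nu$ compares $x_i$ with $\theta$. If $x$ traverses this edge, then $B_\nu(x)$ is the part of $B=B_{\nu'}(x)$ on the edge's side of $\theta$. So $\Phi$ changes only if $i\le m$ and the $i$th side of $B$ contains $\theta$ in its interior. For such a box $B$, let

- $a$ be the length of the part of its $i$th side selected by the edge;
- $b$ be the $(m/2)$th shortest of its other $m-1$ side lengths;
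- $\pi(B)$ be the probability of its projection onto those other coordinates.

With the other sides fixed, $\Phi$ is a constant plus $\ln\min(b,\text{length of side }i)$. Its increase across the edge is thus at most $\max(0,\ln(b/a))$.

All inputs of $B$ that traverse the edge get the same prediction, and $m/2$ of the other sides have length at least $b$. By (∗), the probability that $x$ lies in $B$, traverses the edge and is accurate is at most
$$\pi(B)\cdot\frac a{Hr}\cdot\frac4b.$$
Since $t\ln(1/t)\le3/8$, the edge and the box together contribute at most $3\pi(B)/(2Hr)$ to the left side of (5).

The boxes in question are disjoint and all meet the hyperplane $x_i=\theta$. Their projections are therefore disjoint, and $\sum_B\pi(B)\le1$. So each edge contributes at most $3/(2Hr)$, and each internal node at most $3/(Hr)$. Comparing with (5) proves the first statement.

For a tree with $H=1$, the root boxes are the leaves. When $r=32$, a box that is not wide has probability at most $2^{-m/2}$. Such boxes have total probability at least $1/4$, which proves the second statement. □

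*Proof (of Theorem 1, part 2).* Let $m$ be the largest even integer not exceeding $\min(n,2^{-14}k)$. Then $2\le m\le d$ and $m=\Omega(d)$. Take
$$r=\tfrac14\sqrt{\min(k/m,\,1/\epsilon)}\ge32,\qquad H=\Big\lfloor\frac{\sqrt{k/m}}{4r}\Big\rfloor\ge1.$$
Condition (4) holds, $Hr\ge\sqrt{k/m}/8$, and $\ln(r/16)\ge\frac15\ln r=\Omega(\Lambda)$. Lemma 8 gives size $\Omega(\sqrt{dk}\,\Lambda)$. □

*Proof (of Theorem 2).* The upper bounds are Lemma 2. The graph lower bound is Lemma 3, since each step creates an internal node. For trees, apply Lemma 8 with the same $m$ as above, $r=32$ and $H=1$. □

## 7 Conclusions

In the worst case, a mono-additive function needs a regression graph with $\tilde\Theta(\min\{L^2V^2/\epsilon,\ LV\sqrt{n/\epsilon}\})$ nodes, and a graph of that size can be learned efficiently. Top-down learning needs $\Theta(L^3V^3/\epsilon^2)$ nodes. With no restriction on the dimension, it therefore loses a factor of about $LV/\epsilon$.

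The two parts of Theorem 1 differ by a factor of $O(\sqrt{\min(d,\Lambda)}\log^2(2d))$. This is constant in fixed dimension, but we have not closed the gap in general. In particular, we do not know whether $O(L^2V^2/\epsilon)$ nodes always suffice. It would also be interesting to find a local growth rule that attains the size in Theorem 1.

## A Proof of Lemma 7

We use the standard guarantee for exponential weights [3, Theorem 2.2]. With at most $N$ experts and $T$ rounds of rewards in $[-1,1]$, its total reward is at least that of any fixed mixture of experts, minus $\sqrt{2T\ln N}$. Set
$$M=\Big\lceil\frac{2(2K+3)}\epsilon\Big\rceil,\qquad N=2nM+2,\qquad T=\Big\lceil\frac{8(2K+1)^2\ln N}{\epsilon^2}\Big\rceil.$$

*The algorithm.* Draw $M$ preliminary examples. The first set of experts consists of the constants 0 and 1 and the stumps $I(x_i\le\theta)$ and $I(x_i>\theta)$, where $\theta$ is a sampled value of attribute $i$. The second set consists of the constants 0 and 1 and the ramps
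$$\rho_j(p)=\min(1,\max(0,Mp-j+1)),\qquad j=1,\dots,M.$$
For distributions $\alpha$ and $\beta$ on these two sets, define
$$z_\alpha(x)=K\sum_b\alpha_b\,b(x),\qquad\psi_\beta(p)=p-1+(K+1)\sum_\rho\beta_\rho\,\rho(p)\quad(0\le p\le1).$$
The function $\psi_\beta$ is continuous and piecewise linear, with slope at least 1. Its inverse, extended by 0 on the left and 1 on the right, is a link $u_\beta$.

Run one copy of exponential weights on each set. In round $t$, let $h_t=u_{\beta_t}(z_{\alpha_t})$, draw a fresh example $(x^t,y^t)$, and put $p_t=h_t(x^t)$. Give stump $b$ the reward $(y^t-p_t)b(x^t)$, and give $\rho$ the reward $(p_t-y^t)\rho(p_t)$. Output $h_t$ for a uniformly random $t\le T$.

*Regret.* In every round,
$$(y^t-p_t)\big(z_{\alpha_t}(x^t)-\psi_{\beta_t}(p_t)\big)\le0,$$
because the second factor is zero, or is negative with $p_t=0$, or is positive with $p_t=1$. The two regret bounds then give, for all $\alpha$ and $\beta$,
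$$\sum_{t=1}^T(y^t-p_t)\big(z_\alpha(x^t)-\psi_\beta(p_t)\big)\le(2K+1)\sqrt{2T\ln N}.\tag{6}$$

*Choice of $\beta$.* Since $z^*\in[0,K]$, we may redefine the true link $u$ outside that interval, continuing with slope 1 until it reaches 0 or 1. Then $u(-1)=0$ and $u(K+1)=1$. For $j=0,\dots,M$, choose $\zeta_j\in[-1,K+1]$ with $u(\zeta_j)=j/M$. The numbers $\zeta_j-j/M$ are nondecreasing and lie in $[-1,K]$. So the linear interpolant of the points $(j/M,\zeta_j)$ equals $\psi_\beta$ for some $\beta$.

For $p\in[0,1]$, the number $p'=u(\psi_\beta(p))$ is within $1/M$ of $p$. Because $u$ is a link, $(f-p')(z^*-\psi_\beta(p))\ge(f-p')^2$. Also $|z^*-\psi_\beta(p)|\le K+1$. Hence
$$(f-p)\big(z^*-\psi_\beta(p)\big)\ge(f-p)^2-\frac{K+3}M.\tag{7}$$

*Choice of $\alpha$.* Write $z^*=K\,E_b[b]$ as in (2). If $b=I(x_i\in A)$ for a lower half-line $A$, let $\hat b=I(x_i\le\theta)$, where $\theta$ is the largest preliminary value of attribute $i$ in $A$. If there is no such value, let $\hat b=0$. Treat upper half-lines by complementation, and leave constants unchanged.

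A fresh $x$ has $\hat b(x)\ne b(x)$ only if $x_i$ lies in $A$ and exceeds every preliminary value in $A$. By symmetry, this has probability at most $1/(M+1)$. Let $\alpha$ be the distribution of $\hat b$. It depends only on the target and the preliminary examples, and
$$E|z_\alpha(x)-z^*(x)|\le K/M.\tag{8}$$

Take expectations in (6). Conditioned on $x^t$ and all earlier examples, $y^t$ has mean $f(x^t)$. Using (7) and (8),
$$\frac1T\sum_{t=1}^TE[\epsilon(h_t)]\le\frac{2K+3}M+(2K+1)\sqrt{\frac{2\ln N}T}\le\epsilon.$$
The algorithm uses $M+T$ examples, as claimed. □
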